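# Recovering driver pathways in the D>P and D=P models: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Vandin, Upfal and Raphael introduced two generative models of somatic mutations in which a driver pathway of $k$ genes is hidden among $n$ genes. Their main result concerns the D>P model with passenger mutation probability $q\le\frac1{4k}$, and the D=P model. It states that, given enough patients, the pathway is with high probability the $k$-set of maximum coverage–exclusivity weight, and a greedy algorithm finds it. Their proof controls the weight of every gene set with a martingale.

**Results:** We derive the maximum weight property in both models from one comparison between two gene sets, using only Markov's inequality and a union bound. We never require more patients than the original statements. In the D>P model with $k\ge2$ and $q\le\frac1{4k}$, the number of patients sufficient for error probability $n^{-\varepsilon}$ drops from $8k^3(k+\varepsilon)\ln n$ to $12k(k+\varepsilon)\ln n$. We also obtain both algorithmic guarantees, using the original greedy algorithm in the D>P model and a different one in the D=P model.

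**Conclusions:** In these models the difference of two weights is easier to analyze than either weight alone.

**Keywords:** Cancer, Driver pathways, Mutual exclusivity, Generative models, Sample complexity

## Background

The mutations that drive a cancer tend to fall in a few groups of genes, called *driver pathways*. Such a group is expected to be mutated in most patients (*coverage*), and usually in only one gene per patient (*exclusivity*). Vandin, Upfal and Raphael [1] combined these properties in a weight function $W$ on gene sets, and showed that maximizing $W$ is NP-hard. In [2] they introduced two generative models, D>P and D=P. The main result of [2] is that in these models, with sufficiently many patients, the driver pathway maximizes $W$ and can be found greedily, with no estimate of the background mutation rate.

Later work has considered related questions. Matching upper and lower bounds on the sample complexity of mutual exclusivity analysis were derived in [3] with tools from statistical learning theory. In [4] a greedy algorithm for a generalization of $W$ is shown to succeed with order $k^2\ln n$ samples, in a model that assumes a lower bound on the expected contribution of each planted gene. The only proof of the result of [2] known to us is the original one. It estimates the expected weights in each model, and then shows that all weights are close to their expectations. The second step applies the Azuma–Hoeffding inequality to a Doob martingale over the dependent entries of the mutation matrix.

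### Our contribution

We give a proof that needs neither the martingale nor the concentration of individual weights. When $j$ genes of a set are exchanged, the contribution of a patient changes by at most $j$, and it does not change at all unless an exchanged gene is mutated. Since patients are independent, a standard use of Markov's inequality (Lemma 1) shows that the change in weight has the expected sign (Lemma 2). The maximum weight property in each model follows by substituting its parameters (Theorems 1 and 2). The argument also avoids an incorrect inequality in the published proof for the D=P model.[a]

We then derive the algorithmic guarantees (Corollaries 1 and 2). Finally, although our proof does not use it, we recover the concentration theorem of [2] without a martingale (Theorem 3). The single gene test and the Markov chain studied in [2] are separate results and are not treated here.

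The models, the decomposition of $W$ over patients, and Algorithm 1 come from [2], as does the expected gain of $\frac1{2k}$ per exchange and patient in the D>P model. Lemma 1 is the method of Chernoff [5] with the convexity step of Hoeffding [6]. Its exponent, and the strategy of comparing a planted solution with each competitor, are familiar from exact recovery in the stochastic block model [7].

## Methods

### A common form for the two mutation models

Let $\mathcal G$ be a set of $n$ genes, and let $\mathcal D\subseteq\mathcal G$ be the driver pathway, with $|\mathcal D|=k$. We call the genes in $\mathcal D$ *driver genes* and the others *passenger genes*. Throughout, $\varepsilon>0$ and $k\ge2$; the degenerate case $k=1$ is settled in an endnote.[b]

Fix $0\le r\le q<1$. The binary mutation matrix $A$ has $m$ independent rows, one per patient. In each row, a uniformly chosen gene of $\mathcal D$ receives the *driver mutation* and its entry is set to 1. The remaining entries are set to 1 independently, with probability $r$ inside $\mathcal D$ and probability $q$ outside $\mathcal D$. A driver gene is therefore mutated with probability $p=r+\frac{1-r}{k}$. The models of [2] are two special cases:

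- the D>P model has $r=q$, so that $p-q=\frac{1-q}{k}$;
- the D=P model has $q\ge\frac1k$ and $r=\frac{qk-1}{k-1}$, so that $p=q$.

### The weight function and the result to be proved

Let $\Gamma(g)$ be the set of patients in which $g$ is mutated. The weight of $M\subseteq\mathcal G$ is

$$W(M)=2\Big|\bigcup_{g\in M}\Gamma(g)\Big|-\sum_{g\in M}|\Gamma(g)|.$$

If patient $i$ has $s$ mutated genes in $M$, then the contribution of that patient to $W(M)$ is

$$w_i(M)=2-2\cdot\mathbf 1[s=0]-s=1-|s-1|. \tag{1}$$

Define

$$C_{>}=8k^3,\qquad C_{=}=\frac{k^3}{2(1-q)^{2k+2}}\left(\frac{k-1}{k}\right)^{2k}.$$

The main result of [2] (Corollaries 1–3 and Theorem 3 there) assumes one of the following:

- the D>P model with $q\le\frac1{4k}$ and $m\ge C_>(k+\varepsilon)\ln n$;
- the D=P model with $m\ge C_=(k+\varepsilon)\ln n$.

Its conclusion is that, with probability at least $1-n^{-\varepsilon}$, $\mathcal D$ is the $k$-set of maximum weight and is found by a greedy algorithm. The algorithm evaluates $W$ on $O(nk)$ sets in the first case and on $O(n^2)$ sets in the second.

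## Results

### Identifying the driver pathway by its weight

We begin with the tail bound.

**Lemma 1.** *Let $X_1,\dots,X_m$ be independent copies of a random variable $X$ with $|X|\le1$, $\mathbf E[X]\ge\delta>0$ and $\mathbf E[|X|]\le v$. Then $\Pr[\sum_iX_i\le0]\le e^{-m\delta^2/(2v)}$.*

*Proof.* Let $a=\mathbf E[\max(X,0)]$ and $b=\mathbf E[\max(-X,0)]$, so that $a-b\ge\delta$ and $a+b\le v$. For $0<\lambda\le1$, the convex function $\lambda^x$ lies below its chords on $[-1,0]$ and $[0,1]$. Markov's inequality then gives

$$\Pr\Big[\sum_iX_i\le0\Big]\le\mathbf E[\lambda^X]^m\le(1-a-b+a\lambda+b/\lambda)^m.$$

As $\lambda\to\sqrt{b/a}$, the right side tends to $(1-(\sqrt a-\sqrt b)^2)^m$. Finally, $(\sqrt a-\sqrt b)^2=\frac{(a-b)^2}{(\sqrt a+\sqrt b)^2}\ge\frac{\delta^2}{2v}$. □

We apply this bound to an exchange of genes, with

$$\delta=\frac{2(1-q)^k}{k}-(p-q),\qquad v=p(1-q)+q(1-p).$$

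**Lemma 2.** *Let the $k$-set $M'$ be obtained from the $k$-set $M$ by replacing passenger genes $g_1,\dots,g_j$ with driver genes $d_1,\dots,d_j$, where $j\ge1$. Suppose that $\delta>0$, and that $M'=\mathcal D$ or $r=q$. Then $\Pr[W(M')\le W(M)]\le e^{-m\delta^2/(2v)}$.*

*Proof.* Let $X_i=(w_i(M')-w_i(M))/j$. These variables are independent and identically distributed. By the second expression in (1),

$$|X_i|\le\frac1j\sum_{t=1}^j|A_{id_t}-A_{ig_t}|.$$

Each term of the sum is an indicator with mean $v$, so $|X_i|\le1$ and $\mathbf E[|X_i|]\le v$.

A $k$-set with $h$ passenger genes omits $h$ genes of $\mathcal D$. It has no mutation in patient $i$ exactly when the driver mutation falls in an omitted gene and all its $k$ entries are then set to 0. This has probability

$$u_h=\frac hk(1-q)^h(1-r)^{k-h}.$$

Let $h$ be the number of passenger genes in $M'$. Then $u_{h+j}-u_h\ge\frac jk(1-q)^k$: this is an equality if $r=q$, and it follows from $r\le q$ if $h=0$. By the first expression in (1),

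$$\mathbf E[X_i]=\frac2j(u_{h+j}-u_h)-(p-q)\ge\delta.$$

Now apply Lemma 1. □

Take $M'=\mathcal D$ and sum over the at most $\binom nk\le n^k/2$ choices of $M$. This shows that $\mathcal D$ is the unique $k$-set of maximum weight, with probability at least $1-\frac1{2n^\varepsilon}$, whenever

$$\delta>0\quad\text{and}\quad m\ge\frac{2v}{\delta^2}(k+\varepsilon)\ln n. \tag{2}$$

It remains to evaluate (2), first in the D>P model and then in the D=P model.

**Theorem 1.** *In the D>P model with $q\le\frac1{4k}$, if $m\ge12k(k+\varepsilon)\ln n$, then $\mathcal D$ is the unique $k$-set of maximum weight with probability at least $1-\frac1{2n^\varepsilon}$.*

*Proof.* We have $k\delta=2(1-q)^k-(1-q)\ge1-2kq\ge\frac12$ and $v\le p+q\le\frac1k+2q\le\frac3{2k}$. Hence $2v/\delta^2\le12k$, and (2) holds. □

**Theorem 2.** *In the D=P model, if $m\ge\frac{k^2q}{(1-q)^{2k-1}}(k+\varepsilon)\ln n$, then $\mathcal D$ is the unique $k$-set of maximum weight with probability at least $1-\frac1{2n^\varepsilon}$.*

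*Proof.* Substitute $\delta=2(1-q)^k/k$ and $v=2q(1-q)$ in (2). □

The hypotheses of [2] imply those of both theorems. For Theorem 1, $12k\le C_>$. For Theorem 2, the inequalities $q(1-q)\le\frac14$ and $1-q\le\frac{k-1}k$ give

$$\frac1{C_=}\cdot\frac{k^2q}{(1-q)^{2k-1}}=\frac{2q(1-q)^3}{k}\left(\frac k{k-1}\right)^{2k}\le\frac1{2k}\left(\frac k{k-1}\right)^{2k-2}.$$

The last expression is $1$ for $k=2$, is $\frac{27}{32}$ for $k=3$, and is less than $e^2/8<1$ for $k\ge4$. This proves the maximum weight property in both models, over the full range of parameters in [2].

### Finding the set of maximum weight

In the D>P model Lemma 2 applies to every exchange of one gene, which is what the greedy algorithm of [2] needs.

**Corollary 1.** *In the D>P model with $q\le\frac1{4k}$, let $m\ge12k(k+1+\varepsilon)\ln n$. With probability at least $1-n^{-\varepsilon}$, $\mathcal D$ is the unique $k$-set of maximum weight and Algorithm 1 returns it from every initial set. The algorithm evaluates $W$ on $O(nk)$ sets.*

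*Proof.* There are at most $k^2\binom nk\le n^{k+1}$ ways to choose a $k$-set and replace one of its passenger genes with a driver gene. By Lemma 2 and the bound $2v/\delta^2\le12k$, all these exchanges strictly increase $W$ with probability at least $1-n^{-\varepsilon}$.

On this event $\mathcal D$ is the unique maximizer, since it is reached from every other $k$-set by such exchanges. In each iteration of the algorithm some driver gene lies outside $S$, so $g^*$ is a driver gene. Thus each initial passenger gene is removed in its turn, and none is inserted. □

Since $12k(k+1+\varepsilon)\le18k(k+\varepsilon)\le C_>(k+\varepsilon)$, this contains Corollary 2 of [2].

**Algorithm 1 GreedyWeight** (from [2])

**Input:** Mutation matrix $A$ and pathway size $k$.

**Output:** A set of $k$ genes.

```
M ← any k genes;  M* ← M;
for g ∈ M do
    S ← M* \ {g};
    g* ← a gene g' ∉ S maximizing W(S ∪ {g'}), preferring g in a tie;
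    M* ← S ∪ {g*};
return M*;
```

We turn to the D=P model. Corollary 3 of [2] asserts the existence of a greedy algorithm with $O(n^2)$ evaluations, and its proof relies on the incorrect inequality.[a] We prove the assertion with a different greedy rule, and make no claim about the rule used there. Ours selects the pairs of genes with the smallest *overlap*

$$|\Gamma(g)\cap\Gamma(g')|=\tfrac12\big(W(\{g\})+W(\{g'\})-W(\{g,g'\})\big).$$

**Corollary 2.** *In the D=P model, let $m\ge C_=(k+\varepsilon)\ln n$. With probability at least $1-n^{-\varepsilon}$, $\mathcal D$ is the unique $k$-set of maximum weight and Algorithm 2 returns it. The algorithm evaluates $W$ on $O(n^2)$ sets.*

*Proof.* In a given patient, both genes of a pair $Q\not\subseteq\mathcal D$ are mutated with probability $q^2$. For a pair $P\subseteq\mathcal D$ the probability is $r^2+2r(1-r)/k=q^2-\delta'$, where $\delta'=(1-r)^2/k^2$. The difference of the two indicators satisfies Lemma 1 with parameters $\delta'$ and $v'=2q^2-\delta'$.

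We check that $2v'/\delta'^2\le C_=$. Put $x=(k-1)r=kq-1$ and $c=\frac{k^3}{4(k-1)^2}$. Then

$$k^2v'=2(1+x)^2-(1-r)^2\le c\,e^{2x}.$$

For $k=2$ this holds because $c=2$. For $k\ge3$ we have $c\ge\frac{27}{16}>\frac53$ and $(1-r)^2\ge1-x$, so

$$k^2v'\le1+5x+2x^2\le\tfrac53(1+2x+2x^2)\le c\,e^{2x},$$

where the middle inequality is $4x^2-5x+2\ge0$. Using $e^r\le\frac1{1-r}$ and $1-q=\frac{k-1}k(1-r)$, we obtain

$$\frac{2v'}{\delta'^2}\le\frac{2ck^2}{(1-r)^{2k+2}}=C_=.$$

There are at most $\binom k2\binom n2\le n^k/2$ choices of $(P,Q)$. Hence, with probability at least $1-\frac1{2n^\varepsilon}$, every pair inside $\mathcal D$ has smaller overlap than every pair not inside $\mathcal D$. On this event the algorithm returns $\mathcal D$. Adding the error probability of Theorem 2 completes the proof. □

**Algorithm 2 GreedyOverlap**

**Input:** Mutation matrix $A$ and pathway size $k$.

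**Output:** A set of genes.

```
M ← ∅;
for each pair P of genes, in order of increasing overlap, do
    M ← M ∪ P;
    if |M| ≥ k then return M;
```

### Concentration of the weights

The original proof passes through the following statement (Theorem 2 of [2]). Nothing above depends on it, but it too follows by working with whole patients. We use Bernstein's inequality [8, Chapter 2]: if $Z_1,\dots,Z_m$ are independent with mean 0, $|Z_i|\le K$ and variance at most $\sigma^2$, then for $t>0$,

$$\Pr\Big[\Big|\sum_iZ_i\Big|\ge mt\Big]\le2\exp\left(-\frac{mt^2}{2\sigma^2+2Kt/3}\right).$$

**Theorem 3.** *In the D>P model with $q\le\frac1{4k}$, let $m\ge8k^3(k+\varepsilon)\ln n$. With probability at least $1-n^{-\varepsilon}$, every $k$-set $M$ satisfies $|W(M)-\mathbf E[W(M)]|<\frac m{4k}$.*

*Proof.* In patient $i$, single out one gene of $M$: the gene with the driver mutation if it lies in $M$, and a fixed gene otherwise. This writes the number $s$ of mutated genes in $M$ as an indicator plus an independent binomial variable with parameters $k-1$ and $q$. By (1), $w_i(M)$ is a 1-Lipschitz function of $s$ with values in $[2-k,1]$. Hence

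$$\operatorname{Var}[w_i(M)]\le\operatorname{Var}[s]\le\frac14+\frac{k-1}{4k}=:\sigma^2.$$

Apply Bernstein's inequality to $Z_i=w_i(M)-\mathbf E[w_i(M)]$, with $K=k-1$ and $t=\frac1{4k}$. Since $2\sigma^2+\frac{2Kt}3=\frac12+\frac{2(k-1)}{3k}\le\frac k2$, each set fails with probability at most $2e^{-m/(8k^3)}$. Sum over the at most $n^k/2$ sets. □

By the computation in Lemma 2, each additional driver gene raises the expected weight by at least $\frac m{2k}$. On the event of Theorem 3, a $k$-set with more driver genes therefore outweighs every $k$-set with fewer.

## Conclusions

In both models of [2], the maximum weight property of the driver pathway follows from two facts about an exchange of genes. Its effect on one patient is bounded by the number of mutations in the exchanged genes, and its mean is determined by the mutation frequencies and the probability that a set misses the patient. These facts recover the original bounds on the number of patients. In the D>P model with $k\ge2$ and $q\le\frac1{4k}$, they improve the bound by a factor of $2k^2/3$. Condition (2) also applies to every other choice of $0\le r\le q<1$ with $\delta>0$. We do not claim that the resulting bounds are optimal.

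## Endnotes

[a] The proof of Theorem 3 in [2] states that, for $\ell\ge1$, passing from $\ell$ to $\ell+1$ driver genes raises the expected weight by at least $\frac{2m}k(1-q)^{k+1}\left(\frac k{k-1}\right)^k$. For $k=3$, $q=\frac13$ and $\ell=1$ this quantity is $\frac{4m}9$, whereas the increase is $2m(u_2-u_1)=\frac{4m}{27}$. The statement of that theorem is correct, by Theorem 2 above.

[b] For $k=1$ only the D>P model is defined. Let $q\le\frac14$ and $m\ge8(1+\varepsilon)\ln n$, and put $\eta=e^{-m/8}\le n^{-1-\varepsilon}$. The driver gene has weight $m$, which a given passenger gene attains with probability $q^m\le\eta$. So with probability at least $1-n^{-\varepsilon}$ the driver gene is the unique maximizer, and Algorithm 1 returns it. Theorem 3 also holds. The weight of a passenger gene is binomial, and by Hoeffding's inequality [6] it exceeds its mean by at least $m/4$ with probability at most $e^{-2m(1/4)^2}=\eta$. It can fall $m/4$ below its mean only if $q=\frac14$ and the weight is 0, which has probability $(3/4)^m\le\eta^2$. The total error is at most $(n-1)(\eta+\eta^2)\le n\eta\le n^{-\varepsilon}$.
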